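\documentclass[aps,12pt,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ox}{\otimes}
\newcommand{\1}{\openone}
\newcommand{\mc}{\mathcal}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}

\begin{document}

\title{Reliability Function of Multipartite Quantum Decoupling\\
and State Merging with One Bit of Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In multipartite decoupling, several senders discard qubits until their systems are independent of one another and of a reference. We determine the best exponent with which the purified distance from this goal can vanish, for many copies of any finite-dimensional state and any fixed number of senders. Each sender has a catalyst, and the holder of the purification may broadcast a single classical bit during the whole protocol. The formula is a minimum, over sets of senders, of Legendre transforms of sandwiched R\'enyi informations of all orders above one. It has no critical rate: it holds for all positive cost rates outside finitely many hyperplanes, and unlimited quantum feedback does not improve it. Without feedback, we prove the same formula when the bottleneck set of senders operates below its critical rate, and we show that it can fail at high rates.

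As an application, we obtain the reliability function for the entanglement cost of distributed quantum state merging under two-way LOCC, again at all rates outside finitely many hyperplanes.
\end{abstract}

\maketitle

\section{Introduction}

\emph{Quantum information decoupling} makes a system independent of a reference by discarding part of it. It underlies quantum state merging~\cite{HOW,ADHW} and quantifies the cost of erasing correlations~\cite{GPW}. In its catalytic form~\cite{MBDRC,ADJ}, an uncorrelated auxiliary system is available for free. Network problems, such as the quantum Slepian--Wolf problem~\cite{HOW,DH}, require several separated senders to decouple at the same time.

The \emph{reliability function} is the best exponential rate of decay of the error at a given cost. For one sender, Li and Yao~\cite{LY} proved that the reliability function of catalytic decoupling, at $r$ discarded qubits per copy, lies between
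\begin{equation}\label{eq:LY}
\max_{0\le s\le1}s\big(r-\tfrac12I_{1+s}(R:A)\big)
\quad\text{and}\quad
\sup_{s\ge0}s\big(r-\tfrac12I_{1+s}(R:A)\big),
\end{equation}
where $I_\alpha$ is the sandwiched R\'enyi mutual information. The two bounds agree up to a critical rate, and Li and Yao asked what happens beyond it. The critical rate appears because random coding pays about $\log(1/\epsilon)$ extra qubits for an error $\epsilon$. Several senders bring a second difficulty. Every set of senders imposes its own constraint, and the constraints concern overlapping marginals that need not commute~\cite{DF}.

In this paper we overcome both difficulties. The receiver, who holds the purification and collects the discarded qubits, is allowed to broadcast \emph{one classical bit}, however large the blocklength. We prove that for $N$ senders with positive rates $r_1,\dots,r_N$, the reliability function in purified distance is then
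\begin{equation}\label{eq:intro}
\min_{\emptyset\ne S\subseteq\{1,\dots,N\}}\ \sup_{s\ge0}\
s\Big(\sum_{i\in S}r_i-\frac12I_{1+s}(S)\Big).
\end{equation}
Here $I_\alpha(S)$ is the sandwiched R\'enyi information among the reference and the senders in $S$. The only excluded rates lie on the hyperplanes $2\sum_{i\in S}r_i=I_\infty(S)$, across which a term of \eqref{eq:intro} becomes infinite. The converse holds even with unlimited quantum feedback. For one sender, \eqref{eq:intro} is the upper bound in \eqref{eq:LY}, so the orders $\alpha>2$ acquire the operational meaning that~\cite{LY} gave to the orders $\alpha\le2$.

The proof rests on two lemmas. The first shows that the senders can randomize one after another, so that only two nested marginals have to be smoothed at a time. The second shows that any sufficiently weak correlation is a sum of two parts, each of which a cheap local operation erases \emph{exactly}. The feedback bit tells the senders which operation to apply.

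The method also gives results in two standard models. The first is distributed state merging by two-way local operations and classical communication (LOCC). There we determine the reliability function at all entanglement rates outside finitely many hyperplanes. The second is multipartite catalytic decoupling without feedback. There we prove \eqref{eq:intro} below a critical rate. We do not determine the feedback-free function at high rates, but we show that it can be finite where \eqref{eq:intro} is infinite.

\emph{Relation to previous works.}
Berta, Cheng and Yao~\cite{BCY} found the exponent for the entanglement cost of one-sender merging, and Lin, Qiu and Zhang~\cite{LQZ} extended~\cite{LY} to von Neumann algebraic references. Both results are exact up to a critical rate. Cheng, Gao, Li and Qiu~\cite{CGLQ} determined trace-distance exponents for prescribed random constructions. For several senders, Colomer and Winter~\cite{CW} and Cheng, Gao and Berta~\cite{CGB} obtained trace-distance achievability bounds from an expansion into mean-zero terms. We borrow this expansion for the feedback-free bound.

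That interaction helps in zero-error source coding goes back to Orlitsky~\cite{Orlitsky}. Ambainis and Gottesman~\cite{AG} found a related effect in entanglement purification. Yamasaki and Murao gave bounds for exact state merging~\cite{YM1} and a state for which two-way communication saves one ebit in non-catalytic merging~\cite{YM2}.

Section~\ref{sec:pre} fixes the notation, and Section~\ref{sec:res} states the problem and the results. Section~\ref{sec:proof} proves the results on decoupling. Section~\ref{sec:rel} proves the separation and the application to merging. Section~\ref{sec:dis} lists open questions.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and basic properties}

All systems are finite-dimensional and logarithms are binary. We write $|X|$ for the dimension of $X$, $\pi_X$ for its maximally mixed state, and $\|\cdot\|$ for the operator or vector norm. Let $[N]=\{1,\dots,N\}$ and $A=A_1\cdots A_N$. For $S\subseteq[N]$, the system $A_S$ consists of the $A_i$ with $i\in S$. For states $\sigma_i$ and costs $k_i$ we put $\sigma_S=\bigotimes_{i\in S}\sigma_i$ and $k_S=\sum_{i\in S}k_i$. The vector $\mathbf k+c$ has entries $k_i+c$. Maxima and minima over $S$ range over nonempty sets. Restricting to supports, we assume that the marginals $\rho_R$ and $\rho_{A_i}$ of the source have full rank.

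Let $F(\rho,\theta)=\|\sqrt\rho\sqrt\theta\|_1$. The purified distance of two states is $P=\sqrt{1-F^2}$. The Bures distance of two positive semidefinite operators is given by
\[
b(\rho,\theta)^2=\tr\rho+\tr\theta-2F(\rho,\theta).
\]
By Uhlmann's theorem~\cite{Uhlmann}, $b(\rho,\theta)$ is the least Euclidean distance between purifying vectors. One of the two vectors may be prescribed if the purifying space is large enough. Hence $b$ is a metric, it contracts under channels, and $b(\theta,\theta+\Delta)^2\le\tr\Delta$ for $\Delta\ge0$. For states, $P\le b\le\sqrt2P$.

The violation of an inequality $\rho\le\Sigma$ is measured by
\[
h(\rho\|\Sigma):=\tr(\rho-\Sigma)_+
=\min\{\tr\Delta:\Delta\ge0,\ \rho\le\Sigma+\Delta\}.
\]
This quantity does not increase when $\Sigma$ increases or when a channel is applied to both arguments. Part (ii) of the next lemma is a form of the Datta--Renner lemma~\cite{DR}.

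\begin{lemma}\label{lem:basic}
\begin{enumerate}[(i)]
\item For $\rho,\theta\ge0$ we have $h(\rho\|2\theta)\le2b(\rho,\theta)^2$.
\item For $\rho_{XY}\ge0$ and $\Sigma_X>0$ there is an operator $G$ on $X$ with $G\rho_XG^*\le\Sigma$, $G\Sigma G^*\le\Sigma$ and $b(\rho_{XY},G\rho_{XY}G^*)^2\le h(\rho_X\|\Sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), apply $\proj u\le2\proj v+2\proj{u-v}$ to optimal purifications and take a partial trace. For (ii), let $\Delta=(\rho_X-\Sigma)_+$ and $G=\Sigma^{1/2}(\Sigma+\Delta)^{-1/2}$. Both operator inequalities follow from $G(\Sigma+\Delta)G^*=\Sigma$. If $u$ purifies $\rho_{XY}$, then
\[
\|(\1-G)u\|^2\le\tr(\1-G)(\Sigma+\Delta)(\1-G)^*
=\big\|(\Sigma+\Delta)^{1/2}-\Sigma^{1/2}\big\|_2^2\le\tr\Delta,
\]
because $(\Sigma+\Delta)^{1/2}\ge\Sigma^{1/2}$.
\end{proof}

We use the matrix Chernoff and Hoeffding bounds~\cite[Theorems 1.1 and 1.3]{Tropp}. Let $Z_1,\dots,Z_m$ be independent Hermitian random operators on $X$. If $0\le Z_j\le\1$ and $\sum_j\mathbb EZ_j\le\mu\1$, then for $t\ge\mu$,
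\begin{equation}\label{eq:chernoff}
\Pr\Big\{\Big\|\sum_jZ_j\Big\|\ge t\Big\}\le|X|(e\mu/t)^t.
\end{equation}
If $\mathbb EZ_j=0$ and $\|Z_j\|\le z$, then for $t>0$,
\begin{equation}\label{eq:hoeffding}
\Pr\Big\{\Big\|\frac1m\sum_jZ_j\Big\|\ge t\Big\}\le2|X|e^{-mt^2/(8z^2)}.
\end{equation}
A \emph{random Pauli channel of size $m$} on a register $C$ of qubits is the average of the conjugations by $m$ independent, uniformly chosen Pauli strings. Its expectation is the map $\mc E_C(Z)=\tr_CZ\ox\pi_C$.

\subsection{Quantum entropies and information divergences}

For $\alpha>1$ and $\Sigma>0$, the sandwiched R\'enyi divergence~\cite{MDSFT,WWY} is
\[
D_\alpha(\rho\|\Sigma)=\frac{\log Q_\alpha(\rho\|\Sigma)}{\alpha-1},\qquad
Q_\alpha(\rho\|\Sigma)=\tr\big(\Sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\Sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha .
\]
The quantity $Q_\alpha$ is nondecreasing in $\rho$, nonincreasing in $\Sigma$, and contracts under channels. Moreover, $D_\alpha$ is nondecreasing in $\alpha$, and $\log Q_\alpha$ is smooth and convex in $\alpha$~\cite{MDSFT,Beigi,MO}. Data processing under the test $\{\rho>\Sigma\}$ gives
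\begin{equation}\label{eq:hQ}
h(\rho\|\Sigma)\le Q_{1+s}(\rho\|\Sigma),\qquad s>0.
\end{equation}
For a state $\rho_{RA}$ we define
\[
I_\alpha(S):=\inf_{\sigma_i,\ i\in S}D_\alpha(\rho_{RA_S}\|\rho_R\ox\sigma_S),\qquad
H^\downarrow_\alpha(A_S|R):=-D_\alpha(\rho_{RA_S}\|\rho_R\ox\1_{A_S}),
\]
where $\sigma_i$ ranges over full-rank states on $A_i$. The subscript $\infty$ denotes the limit $\alpha\to\infty$. Expressions of the form $s(\cdots)$ are read as $0$ at $s=0$.

\section{Problem Statement and Main Results}\label{sec:res}

\subsection{Multipartite catalytic decoupling}

Let $\rho_{RAB}$ be a purification of $\rho_{RA}$. Sender $i$ holds $A_i$, the receiver Bob holds $B$, and nobody acts on $R$. Each sender shares with Bob a pure state of arbitrary finite dimension. Her half of it is her \emph{catalyst}, which includes any blank registers she needs. The catalysts of different senders are independent.

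A protocol is a finite sequence of steps of the following kinds.
\begin{enumerate}[(a)]
\item A sender applies a unitary to her registers, or Bob applies a channel to his.
\item A sender discards a register $Y$, which goes to Bob. This adds $\log|Y|$ to her cost.
\item Bob gives a register to a sender. This is \emph{feedback}, and it is not charged.
\end{enumerate}
Let $\chi$ be the final state of $R$ and all registers still held by the senders. The error of the protocol is the minimum of $P(\chi,\rho_R\ox\omega_1\ox\cdots\ox\omega_N)$ over states $\omega_i$ of the registers of sender $i$.

\begin{definition}
Let $P^\infty(\rho,\mathbf k)$ be the infimum of the error over protocols in which sender $i$ has cost at most $k_i$. Let $P^1(\rho,\mathbf k)$ be the same infimum when the only feedback is one classical bit, of which every sender gets a copy. Let $P^0(\rho,\mathbf k)$ be the infimum without feedback. The reliability functions are
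\[
E^f(\mathbf r):=\limsup_{n\to\infty}\frac{-1}n\log P^f(\rho^{\ox n},n\mathbf r),
\qquad f\in\{0,1,\infty\},
\]
with $-\log0=\infty$.
\end{definition}

Clearly $E^0\le E^1\le E^\infty$. For $N=1$, the function $E^0$ is the one studied in~\cite{LY}.

\subsection{Main results}

Our one-shot result is expressed through the smoothing quantity
\[
\delta(\rho,\mathbf k):=\min_{\sigma_1,\dots,\sigma_N}\ \max_S\
h\big(\rho_{RA_S}\big\|4^{k_S}\rho_R\ox\sigma_S\big)^{1/2},
\]
where $\sigma_i$ ranges over states on $A_i$. It treats each marginal separately.

\begin{theorem}\label{thm:oneshot}
Let $L=\log|RA|+4N+11$ and $c=(N+6)\log(2L)$. For every state $\rho_{RA}$ and all $k_i\ge0$,
\begin{align}
P^\infty(\rho,\mathbf k)&\ge\tfrac12\,\delta(\rho,\mathbf k+\tfrac12),\label{eq:conv}\\
P^1(\rho,\mathbf k+c)&\le4\cdot18^{N/2}\,\delta(\rho,\mathbf k).\label{eq:ach}
\end{align}
\end{theorem}

The overhead $c$ does not depend on the error, and it is $O(\log n)$ for $n$ copies. The theorem is therefore accurate enough for errors of any exponential order. Put
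\[
E_u(\mathbf r):=\min_S\sup_{s\ge0}s\big(r_S-\tfrac12I_{1+s}(S)\big),\qquad
E_l(\mathbf r):=\min_S\sup_{0\le s\le1}s\big(r_S-\tfrac12I_{1+s}(S)\big).
\]
Call $\mathbf r$ \emph{regular} if all $r_i>0$ and $2r_S\ne I_\infty(S)$ for all nonempty $S$.

\begin{theorem}\label{thm:main}
For every state $\rho_{RA}$ and every regular $\mathbf r$,
\[
E^1(\mathbf r)=E^\infty(\mathbf r)=E_u(\mathbf r).
\]
In both definitions the limit superior is a limit in $[0,\infty]$.
\end{theorem}

Without feedback we obtain the multipartite form of \eqref{eq:LY}.

\begin{theorem}\label{thm:oneway}
For every state $\rho_{RA}$ and every regular $\mathbf r$, we have $E_l(\mathbf r)\le E^0(\mathbf r)\le E_u(\mathbf r)$. The three quantities coincide if some set $S$ attaining the minimum in $E_l(\mathbf r)$ satisfies
\[
r_S\le R_{\rm critical}(S):=\tfrac12\tfrac{\mathrm d}{\mathrm ds}\,sI_{1+s}(S)\big|_{s=1}.
\]
\end{theorem}

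The feedback bit in Theorem~\ref{thm:main} cannot be omitted.

\begin{proposition}\label{prop:sep}
Let $N=1$ and $|A|\ge2$. Suppose that $\rho_{RA}=\sum_{a,a'}\rho_R^{aa'}\ox\ket a\!\bra{a'}$ has full rank and that the operators $\rho_R^{aa'}$ are linearly independent. Then the interval $\frac12I_\infty(\{1\})<r<\log|A|$ is nonempty, and on it $E^0(r)<\infty$ while $E^1(r)=\infty$.
\end{proposition}

The hypotheses hold for generic states with $|R|\ge|A|$. An example is $(1-d^{-2})\pi\ox\pi+d^{-2}\Phi$, where $\Phi$ is maximally entangled of Schmidt rank $d$. This state is at most $2\pi\ox\pi$, so the interval contains $(\frac12,\log d)$.

\subsection{Applications to quantum state merging}

In distributed state merging~\cite{HOW,DH}, sender $i$ and Bob initially share a maximally entangled state $\Phi_{M_i}$ of Schmidt rank $M_i$. The parties perform finitely many rounds of LOCC, with messages in any direction. The target is $\rho_{RAB}\ox\bigotimes_i\Phi_{M_i'}$, where Bob now holds $AB$ and shares $\Phi_{M_i'}$ with sender $i$. The entanglement cost of sender $i$ is $\log M_i-\log M_i'$, which may be negative.

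\begin{definition}
Let $P^{\rm merg}(\rho,\mathbf e)$ be the infimum of the purified distance from the target, over protocols with entanglement costs at most $e_1,\dots,e_N$. Put
\[
E^{\rm merg}(\mathbf e):=\limsup_{n\to\infty}\frac{-1}n\log P^{\rm merg}(\rho^{\ox n},n\mathbf e).
\]
\end{definition}

\begin{theorem}\label{thm:merg}
Let $\rho_{RAB}$ be pure, and let $\mathbf e\in\mathbb R^N$ satisfy $e_S\ne-H_\infty^\downarrow(A_S|R)$ for all nonempty $S$. Then
\begin{equation}\label{eq:merg}
E^{\rm merg}(\mathbf e)=\frac12\min_S\sup_{s\ge0}s\big(e_S+H^\downarrow_{1+s}(A_S|R)\big).
\end{equation}
This exponent is attained by protocols in which the senders talk only to Bob and Bob broadcasts one bit. If $e_S>-H_\infty^\downarrow(A_S|R)$ for all nonempty $S$, such protocols have error exactly zero for all large $n$.
\end{theorem}

For one sender, Theorem~\ref{thm:main} also gives the reliability function of entanglement-assisted merging with one bit of feedback, or with unlimited feedback, when the cost is the number of qubits sent to Bob. This is shown at the end of Section~\ref{sec:rel}.

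\section{Proof of the Characterization of Reliability Functions}\label{sec:proof}

Sections~\ref{sub:ops}--\ref{sub:bit} develop the parts of the protocol, and Section~\ref{sub:oneshot} assembles them. Section~\ref{sub:exp} evaluates the smoothing quantity asymptotically and proves Theorem~\ref{thm:main}. Section~\ref{sub:oneway} treats protocols without feedback.

\subsection{Two local operations}\label{sub:ops}

The first operation is taken from~\cite[Proposition 6]{LY}.

\begin{lemma}\label{lem:ru}
Let $\Lambda$ be the average of $d^2$ unitary conjugations on a sender's register. She can apply $\Lambda$ at cost $\log d$, using a maximally mixed catalyst of dimension $d^2$. She is left with an extra maximally mixed register of dimension $d$, independent of $R$ and of all other registers of the senders.
\end{lemma}

\begin{proof}
Let $\Psi_1,\dots,\Psi_{d^2}$ project onto a maximally entangled basis of the catalyst $YY'$, with $|Y|=|Y'|=d$. She applies $\sum_xU_x\ox\Psi_x$, where the $U_x$ are the unitaries of $\Lambda$, and discards $Y'$. The claim follows from $\tr_{Y'}\Psi_x=\pi_Y$.
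\end{proof}

The second operation is flattening by embezzlement, an idea from~\cite{BCR,AJ}.

\begin{lemma}\label{lem:flat}
Let $\sigma$ be a state on a sender's system $X$, and let $a=\lceil\log|X|\rceil$. There is a channel $\mc F$ from $X$ to a register $C$ of $a+2$ qubits with $\mc F(\sigma)\le4\pi_C$. At cost $\log(a+1)$ she can implement $\mc F(\cdot)\ox\omega$ to any desired accuracy, where $\omega$ is a fixed state of her other registers that depends on the accuracy.
\end{lemma}

\begin{proof}
Write $\sigma=\sum_xp_x\proj x$. Let $t_x\in\{0,\dots,a\}$ be the least nonnegative integer with $2^{t_x}\ge2^ap_x$. Then $\sum_x2^{t_x}\le|X|+2^{a+1}\le2^{a+2}$. Let $\Pi_t$ project onto the span of the $\ket x$ with $t_x=t$, and put
\[
\mc F(Z)=\bigoplus_t\Pi_tZ\Pi_t\ox\pi_{2^t},
\]
where $\pi_{2^t}$ is maximally mixed of rank $2^t$. The output fits into $C$. The nonzero eigenvalues of $\mc F(\sigma)$ are $p_x2^{-t_x}\le2^{-a}$, so $\mc F(\sigma)\le4\pi_C$.

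To implement $\mc F$, the sender copies $t$ into a blank register of dimension $a+1$ and discards that register. By~\cite{vDH}, for every accuracy there are a state $\tau$ and unitaries $U_t$ such that $U_t(\proj0\ox\tau)U_t^*$ is that close to $\pi_{2^t}\ox\tau$ for all $t\le a$. She applies $\sum_t\Pi_t\ox U_t$. A final unitary moves the output space of $\mc F$ into $C$ and leaves the original registers blank.
\end{proof}

\subsection{A dilution lemma}

The next lemma trades a factor $m$ in an approximate operator inequality for a random Pauli channel of size $m$. The error grows only by a constant factor.

\begin{lemma}\label{lem:dilute}
Let $C$ be a register of qubits, $\rho_{XC}\ge0$ and $\Sigma_X>0$. Suppose that
\[
h(\rho_{XC}\|m\Sigma\ox\pi_C)\le\epsilon\quad\text{and}\quad h(\rho_X\|\Sigma)\le\epsilon .
\]
Let $\Lambda$ be a random Pauli channel of size $m$ on $C$, and let $t\ge11$. With probability at least $1-|XC|2^{-t}$,
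\[
h\big(\Lambda(\rho_{XC})\big\|2t\,\Sigma\ox\pi_C\big)\le18\epsilon .
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:basic}(ii), applied on $XC$, gives $\theta\ge0$ with $\theta\le m\Sigma\ox\pi_C$ and $b(\rho,\theta)\le\sqrt\epsilon$. By part (i),
\[
h(\theta_X\|2\Sigma)\le h(\theta_X\|2\rho_X)+2h(\rho_X\|\Sigma)\le4\epsilon .
\]
Apply part (ii) again, now on $X$, to $\theta$ and $2\Sigma$. The resulting operator $G$ satisfies $G\Sigma G^*\le\Sigma$. Hence $\theta'=G\theta G^*$ obeys
\[
\theta'\le m\Sigma\ox\pi_C,\qquad\theta'_X\le2\Sigma,\qquad b(\rho,\theta')\le3\sqrt\epsilon .
\]
Let $\xi=(\Sigma\ox\pi_C)^{-1/2}\theta'(\Sigma\ox\pi_C)^{-1/2}$, and let $U_1,\dots,U_m$ be the Pauli strings of $\Lambda$. The operators $Z_j=U_j\xi U_j^*/m$ lie between $0$ and $\1$, and $\sum_j\mathbb EZ_j\le2\1$. Since $2e/t\le\frac12$, Eq.~\eqref{eq:chernoff} shows that $\Lambda(\theta')\le t\Sigma\ox\pi_C$ with the stated probability. In that event,
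\[
h(\Lambda(\rho)\|2t\Sigma\ox\pi_C)\le h(\Lambda(\rho)\|2\Lambda(\theta'))\le h(\rho\|2\theta')\le18\epsilon .\qedhere
\]
\end{proof}

\subsection{Exact erasure of a weak correlation}\label{sub:bit}

Let $C=C_1\cdots C_N$, where $C_i$ has $\ell_i\ge1$ qubits, and let $\ell=\sum_i\ell_i$. Define two channels on $C$. Under $\Gamma_0$, each sender replaces her first qubit by a maximally mixed one. Under $\Gamma_1$, each sender independently applies a uniformly random cyclic shift to her qubits. In both cases, the factor acting on $C_i$ can be written as an average of $(2\ell_i)^2$ unitary conjugations, with repetitions.

\begin{lemma}\label{lem:bit}
Let $\theta_{RC}\ge0$ have $\theta_R>0$, and write $\theta=\Omega^{1/2}(\1+X)\Omega^{1/2}$ with $\Omega=\theta_R\ox\pi_C$. If $\|X\|\le1/(6\ell)$, then there are $\theta^0,\theta^1\ge0$ with
\[
\theta=\theta^0+\theta^1,\qquad\Gamma_0(\theta^0)=\Gamma_1(\theta^1)=\tfrac12\Omega .
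\]
\end{lemma}

\begin{proof}
Number the qubits of $C$ as $q=1,\dots,\ell$, and let $\mc E_q$ replace qubit $q$ by a maximally mixed one. Put
\[
X_q=(\mathrm{id}-\mc E_q)\,\mc E_{q-1}\cdots\mc E_1(X).
\]
Then $\mc E_q(X_q)=0$ and $\|X_q\|\le2\|X\|$. Since $\theta$ and $\Omega$ have the same marginal on $R$, we have $\tr_CX=0$, and therefore $\sum_qX_q=X$.

If qubit $q$ belongs to $C_i$, let $\mc S_q$ be conjugation by the cyclic shift of $C_i$ that brings $q$ to the first position. Set $Y=\sum_q\mc S_q(X_q)$. Every term of this sum is annihilated by $\Gamma_0$, so $\Gamma_0(Y)=0$. Also $\Gamma_1\mc S_q=\Gamma_1$, so $\Gamma_1(X-Y)=0$. Finally, $\|Y\|\le\frac13$ and $\|X-Y\|\le\frac12$. The operators
\[
\theta^0=\Omega^{1/2}\big(\tfrac12\1+Y\big)\Omega^{1/2},\qquad
\theta^1=\Omega^{1/2}\big(\tfrac12\1+X-Y\big)\Omega^{1/2}
\]
are thus positive semidefinite. They have the required images because $\Gamma_0$ and $\Gamma_1$ commute with multiplication by $\Omega^{1/2}$.
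\end{proof}

Bob can realize any such decomposition by a measurement~\cite{HJW}. Precisely, if a vector $v$ purifies $\theta^0+\theta^1$, there are operators $W_0,W_1$ on the purifying system with $\sum_jW_j^*W_j=\1$ such that $W_jv$ purifies $\theta^j$.

\subsection{Proof of Theorem~\ref{thm:oneshot}}\label{sub:oneshot}

\begin{proof}[Proof of Eq.~\eqref{eq:ach}]
Let $\sigma_1,\dots,\sigma_N$ be optimal for $\delta(\rho,\mathbf k)$, and put $\epsilon=\delta(\rho,\mathbf k)^2$.

\emph{Step 1: flattening.} Sender $i$ applies the channel $\mc F_i:A_i\to C_i$ of Lemma~\ref{lem:flat} for $\sigma_i$. Let $\rho^{(0)}=(\bigotimes_i\mc F_i)(\rho_{RA})$. The actual state of $R$ and the senders is within Bures distance $\eta$ of $\rho^{(0)}$ tensored with a product of local states, where $\eta>0$ is arbitrary. Note that $|RC|\le8^N|RA|$ and $N\le\ell\le L$.

Put $m_i=\lceil2^{k_i+1}\rceil^2$ and $m(S)=\prod_{i\in S}m_i$. Since $4^{k_i}\mc F_i(\sigma_i)\le m_i\pi_{C_i}$, the following holds for $j=0$ and all $S\subseteq[N]$, including the empty set:
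\begin{equation}\label{eq:ind}
h\Big(\rho^{(j)}_{RC_S}\Big\|(2L)^j\,m(S\setminus[j])\,\rho_R\ox\pi_{C_S}\Big)\le18^j\epsilon .
\end{equation}

\emph{Step 2: dilution.} Suppose that \eqref{eq:ind} holds for $j-1$. Let $\rho^{(j)}=\Lambda_j(\rho^{(j-1)})$, where $\Lambda_j$ is a random Pauli channel of size $m_j$ on $C_j$. If $j\notin S$, the marginal on $RC_S$ is unchanged and \eqref{eq:ind} is immediate. If $j\in S$, apply Lemma~\ref{lem:dilute} with
\[
X=RC_{S\setminus\{j\}},\qquad
\Sigma=(2L)^{j-1}m(S\setminus[j])\,\rho_R\ox\pi_{C_{S\setminus\{j\}}},\qquad t=L.
\]
Its two hypotheses are the induction hypotheses for $S$ and $S\setminus\{j\}$. The probability of failure for some $S$ is at most $2^N|RC|2^{-L}<1$. We fix a realization of $\Lambda_j$ for which \eqref{eq:ind} holds for all $S$, and sender $j$ applies it by Lemma~\ref{lem:ru}.

Put $K=(2L)^N$ and $\epsilon'=18^N\epsilon$. We have reached $h(\rho^{(N)}\|K\rho_R\ox\pi_C)\le\epsilon'$.

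\emph{Step 3: a nearby operator.} This step is only part of the analysis. Lemma~\ref{lem:basic}(ii) gives $0\le\theta\le K\rho_R\ox\pi_C$ with $b(\rho^{(N)},\theta)^2\le\epsilon'$. Since $\rho^{(N)}_R=\rho_R$, part (i) gives $\Delta\ge0$ on $R$ with $\frac12\rho_R\le\theta_R+\Delta$ and $\tr\Delta\le\epsilon'$. Let $\hat\theta=\theta+\Delta\ox\pi_C$ and $\Omega=\hat\theta_R\ox\pi_C$. Then $\Omega>0$ and
\begin{equation}\label{eq:near}
\hat\theta\le(2K+1)\Omega\le3K\Omega,\qquad b(\rho^{(N)},\hat\theta)\le2\sqrt{\epsilon'} .
\end{equation}

\emph{Step 4: making the correlation weak.} Put $\xi_0=\Omega^{-1/2}\hat\theta\,\Omega^{-1/2}$ and $\xi_i=\mc E_{C_i}(\xi_{i-1})$. All these operators lie between $0$ and $3K\1$, and $\xi_N=\1$. Let $d=\lceil51KL^{5/2}\rceil$. By \eqref{eq:hoeffding} with $z=3K$, a random Pauli channel $\Lambda_i'$ of size $d^2$ on $C_i$ satisfies
\[
\|\Lambda_i'(\xi_{i-1})-\xi_i\|\le\frac1{6L^2}
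\]
except with probability at most $2|RC|e^{-L}<1$. Sender $i$ applies such a realization. These channels contract the operator norm, so $\Lambda'=\bigotimes_i\Lambda_i'$ satisfies
\[
\|\Lambda'(\xi_0)-\1\|\le\frac N{6L^2}\le\frac1{6\ell}.
\]
Lemma~\ref{lem:bit} now gives $\Lambda'(\hat\theta)=\theta^0+\theta^1$ with $\Gamma_j(\theta^j)=\frac12\Omega$.

\emph{Step 5: feedback.} So far the global state is a vector $u$, and Bob holds everything except $R$ and the senders' registers. Let $\omega$ be the product of the local states left over from the earlier steps. By \eqref{eq:near} and Uhlmann's theorem, after Bob adds a blank register there is a purification $v$ of $\Lambda'(\hat\theta)\ox\omega$ with $\|u-v\|\le\eta+2\sqrt{\epsilon'}$.

Bob performs the measurement that would split $v$ into purifications of $\theta^0\ox\omega$ and $\theta^1\ox\omega$. He keeps the outcome $j$ in a register $J$ and broadcasts it. Controlled on $j$, each sender applies her factor of $\Gamma_j$ by Lemma~\ref{lem:ru}. She then discards her copy of $j$.

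On the input $v$, this step would leave $J$, $R$ and the senders in $\pi_J\ox\hat\theta_R\ox\pi_C\ox\omega'$, where $\omega'$ is a product of local states. Also $b(\hat\theta_R,\rho_R)\le2\sqrt{\epsilon'}$ by \eqref{eq:near}. So the actual final state $\bar\chi$ of $J$, $R$ and the senders satisfies
\begin{equation}\label{eq:final}
b\big(\bar\chi,\ \pi_J\ox\rho_R\ox\pi_C\ox\omega'\big)\le\eta+4\sqrt{18^N\epsilon}.
\end{equation}

The costs of sender $i$ in Steps 1, 2, 4 and 5 are at most
\[
\log L,\qquad k_i+2,\qquad N\log(2L)+\tfrac52\log L+6,\qquad\log L+2 .
\]
Their sum is at most $k_i+c$, because $L\ge15$. Tracing out $J$ and letting $\eta\to0$ proves \eqref{eq:ach}.
\end{proof}

For the converse we run the protocol backwards, extending the one-message argument of~\cite{LY}.

\begin{lemma}\label{lem:reverse}
If a protocol with arbitrary feedback has costs at most $\mathbf k$ and error $\epsilon$, then there are states $\tilde\rho_{RA}$ and $\sigma_1,\dots,\sigma_N$ with $P(\rho_{RA},\tilde\rho_{RA})\le\epsilon$ and
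\[
\tilde\rho_{RA_S}\le4^{k_S}\rho_R\ox\sigma_S\qquad\text{for all }S\subseteq[N].
\]
\end{lemma}

\begin{proof}
Dilate Bob's channels to unitaries, with Bob keeping the environments. By Uhlmann's theorem, the final pure state is at purified distance $\epsilon$ from a purification of the optimal target $\rho_R\ox\bigotimes_i\omega_i$. Undo the steps of the protocol, one at a time, on this purification.

At any moment, let $\zeta$ be the state, $\mc A_i$ the registers of sender $i$, and $\kappa_i$ the number of qubits returned to her so far. We claim that there are states $\tau_i$ on $\mc A_i$ with
\[
\zeta_{R\mc A_S}\le4^{\kappa_S}\rho_R\ox\tau_S\qquad\text{for all }S.
\]
Initially this holds with $\tau_i=\omega_i$. Bob's unitaries change none of these marginals. A unitary of sender $i$ conjugates $\tau_i$, and undoing a feedback step replaces $\tau_i$ by a marginal. When a discarded register $Y$ returns to sender $i$, replace $\tau_i$ by $\tau_i\ox\pi_Y$ and use $\zeta_{XY}\le|Y|^2\zeta_X\ox\pi_Y$. This last inequality holds because its right side is the sum of all Weyl conjugates of $\zeta_{XY}$ on $Y$.

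When all steps are undone, let $\tilde\rho_{RA}$ and $\sigma_i$ be the marginals of $\zeta$ and $\tau_i$ on $RA$ and $A_i$. The purified distance is preserved by the reversal and contracts under the partial trace.
\end{proof}

\begin{proof}[Proof of Eq.~\eqref{eq:conv}]
By Lemmas~\ref{lem:reverse} and~\ref{lem:basic}(i), a protocol with error $\epsilon$ yields states $\sigma_i$ with
\[
h(\rho_{RA_S}\|2\cdot4^{k_S}\rho_R\ox\sigma_S)\le2b(\rho_{RA},\tilde\rho_{RA})^2\le4\epsilon^2 .
\]
For nonempty $S$ we have $2\le4^{|S|/2}$. Hence $\delta(\rho,\mathbf k+\frac12)\le2\epsilon$.
\end{proof}

Applying Lemma~\ref{lem:reverse} to the protocol behind \eqref{eq:ach} gives a simultaneous smoothing statement in which no protocol appears. It concerns thresholds that are additive over the senders, with the states $\sigma_i$ left free, so it does not settle the general conjecture of~\cite{DF}.

\begin{corollary}\label{cor:smooth}
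Let all $k_i\ge0$ and $\epsilon>4\cdot18^{N/2}\delta(\rho,\mathbf k)$. There are states $\tilde\rho_{RA}$ and $\sigma_1,\dots,\sigma_N$ with $P(\rho_{RA},\tilde\rho_{RA})\le\epsilon$ and $\tilde\rho_{RA_S}\le4^{k_S+c|S|}\rho_R\ox\sigma_S$ for all $S$.
\end{corollary}

\subsection{The smoothing exponent and the proof of Theorem~\ref{thm:main}}\label{sub:exp}

For one sender, the exponent of the smoothing quantity was found in~\cite{LY} by averaging over permutations. That average does not preserve a product over several senders. Instead, we mix each competing state with an optimal tensor power and then use the usual change of measure, as in~\cite{MO,HT}.

\begin{proposition}\label{prop:exp}
Fix a nonempty set $S$, and let $\phi(s)=sI_{1+s}(S)$. Then $\phi$ is convex and continuously differentiable on $(0,\infty)$. If $a<I_\infty(S)$ and $c_0>0$, then for any states $\sigma_i^{(n)}$ on $A_i^n$,
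\begin{equation}\label{eq:ld}
\limsup_{n\to\infty}\frac{-1}n\log
h\big(\rho_{RA_S}^{\ox n}\big\|c_02^{na}\rho_R^{\ox n}\ox\sigma_S^{(n)}\big)
\le\sup_{s\ge0}\{sa-\phi(s)\}.
\end{equation}
The same holds if all the states $\sigma_i$ and $\sigma_i^{(n)}$, including those in the definition of $I_\alpha(S)$, are fixed to be maximally mixed.
\end{proposition}

\begin{proof}
Write $\rho=\rho_{RA_S}$. By Lemma~\ref{lem:add} in the Appendix, the infimum defining $I_{1+s}(S)$ is attained, and for all full-rank $\sigma_i^{(n)}$,
\begin{equation}\label{eq:add}
\log Q_{1+s}(\rho^{\ox n}\|\rho_R^{\ox n}\ox\sigma_S^{(n)})\ge n\phi(s).
\end{equation}

Let $(\sigma_i')$ and $(\sigma_i'')$ be optimal at $s'$ and $s''$, and take $\sigma_i^{(n)}=\frac12(\sigma_i'^{\ox n}+\sigma_i''^{\ox n})$. The left side of \eqref{eq:add} is convex in $s$, and it is at most $n\phi(s)+Ns$ for $s\in\{s',s''\}$. Letting $n\to\infty$ shows that $\phi$ is convex.

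Fix $s_0>0$ and optimal states $\sigma_i^*$ at $s_0$. The smooth function $\phi_*(s)=\log Q_{1+s}(\rho\|\rho_R\ox\sigma_S^*)$ lies above $\phi$ and touches it at $s_0$. A convex function with this property is differentiable at $s_0$, and $a_0:=\phi'(s_0)=\phi_*'(s_0)$. Being convex and differentiable, $\phi$ is continuously differentiable.

Suppose that $a_0>a$, and let arbitrary $\sigma_i^{(n)}$ be given. Replace them by $\frac12(\sigma_i^{(n)}+\sigma_i^{*\ox n})$ and replace $c_0$ by $2^Nc_0$. This can only decrease $h$. The eigenvalues of $\Sigma_n=\rho_R^{\ox n}\ox\sigma_S^{(n)}$ now lie in $[2^{-O(n)},1]$. Rounding them up to powers of two gives an operator $\hat\Sigma_n$ with $\Sigma_n\le\hat\Sigma_n\le2\Sigma_n$ and with $v=O(n)$ distinct eigenvalues.

Let $\hat\rho_n$ be the pinching of $\rho^{\ox n}$ by the spectral projections of $\hat\Sigma_n$, so that $\rho^{\ox n}\le v\hat\rho_n$. Let $p_x$ and $q_x$ be the eigenvalues of $\hat\rho_n$ and $\hat\Sigma_n$ in a common eigenbasis. For every $s>0$,
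\begin{equation}\label{eq:cgf}
\phi(s)-o(1)\le\frac1n\log\sum_xp_x^{1+s}q_x^{-s}\le\phi_*(s)+o(1).
\end{equation}
The lower bound follows from \eqref{eq:add} and the pinching inequality. The upper bound follows from data processing and $\Sigma_n\ge2^{-N}(\rho_R\ox\sigma_S^*)^{\ox n}$.

Put $Z_x=\frac1n\log(p_x/q_x)$ for $p_x>0$, and consider the distribution $\tilde p_x\propto p_x2^{ns_0Z_x}$. By \eqref{eq:cgf}, for $|u|<s_0$,
\[
\frac1n\log\mathbb E_{\tilde p}\,2^{nuZ}\le\phi_*(s_0+u)-\phi_*(s_0)+o(1).
\]
Markov's inequality, with small $u$ of either sign, shows that $Z\to a_0$ in probability under $\tilde p$. For $0<\nu<a_0-a$ it follows that
\[
\sum_{x:\,|Z_x-a_0|\le\nu}p_x\ \ge\ 2^{n\phi(s_0)-ns_0(a_0+\nu)-o(n)} .
\]
For large $n$, every $x$ in this sum has $p_x\ge2c_02^{na}q_x$. So the quantity $h$ in \eqref{eq:ld}, which is at least $\sum_x(p_x-c_02^{na}q_x)_+$, is at least half of this sum. Letting $\nu\to0$ bounds the left side of \eqref{eq:ld} by $s_0\phi'(s_0)-\phi(s_0)$.

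Since $\phi(s)/s\to I_\infty(S)>a$, the number $s_1=\inf\{s>0:\phi'(s)>a\}$ is finite. Let $s_0\downarrow s_1$. If $s_1>0$, then $\phi'(s_1)=a$ and the bound tends to $s_1a-\phi(s_1)$. If $s_1=0$, it tends to $0$. This proves \eqref{eq:ld}.

For maximally mixed states the same argument applies with $\phi_*=\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each nonempty $S$, choose $s_S>0$ and states $(\sigma_i^S)_{i\in S}$ optimal for $I_{1+s_S}(S)$. Put
\[
\sigma_i^{(n)}=2^{1-N}\sum_{S\ni i}(\sigma_i^S)^{\ox n}.
\]
Then $\sigma_S^{(n)}\ge2^{-N^2}\bigotimes_{i\in S}(\sigma_i^S)^{\ox n}$ for every $S$. Let $k_i=nr_i-c$, where $c=O(\log n)$ is the overhead for $\rho^{\ox n}$. These numbers are nonnegative for large $n$, and
\begin{equation}\label{eq:Qn}
Q_{1+s_S}\big(\rho_{RA_S}^{\ox n}\big\|4^{k_S}\rho_R^{\ox n}\ox\sigma_S^{(n)}\big)
\le2^{-ns_S(2r_S-I_{1+s_S}(S))+O(\log n)} .
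\end{equation}
Combine this with \eqref{eq:hQ} and \eqref{eq:ach}, and optimize each $s_S$. The result is
\[
\liminf_{n\to\infty}\frac{-1}n\log P^1(\rho^{\ox n},n\mathbf r)\ge E_u(\mathbf r).
\]

Conversely, \eqref{eq:conv} gives states $\sigma_i^{(n)}$ such that, for every nonempty $S$,
\[
4P^\infty(\rho^{\ox n},n\mathbf r)^2\ge
h\big(\rho_{RA_S}^{\ox n}\big\|2^N4^{nr_S}\rho_R^{\ox n}\ox\sigma_S^{(n)}\big).
\]
If $2r_S<I_\infty(S)$, Proposition~\ref{prop:exp} yields $E^\infty(\mathbf r)\le\sup_{s\ge0}s(r_S-\frac12I_{1+s}(S))$. If $2r_S>I_\infty(S)$, this supremum is infinite. Regularity leaves no other case, so $E^\infty(\mathbf r)\le E_u(\mathbf r)$. Since $P^\infty\le P^1$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oneway}}\label{sub:oneway}

\begin{lemma}\label{lem:oneway}
For full-rank states $\sigma_i$, costs $k_i\ge0$ and parameters $s_S\in(0,1]$, let
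\[
w=\max_SQ_{1+s_S}(\rho_{RA_S}\|4^{k_S}\rho_R\ox\sigma_S).
\]
Then $P^0(\rho,\mathbf k+c)^2\le3\cdot4^Nw$.
\end{lemma}

\begin{proof}
Perform Step 1 above with these $\sigma_i$, and then apply independent random Pauli channels $\Lambda_i$ of sizes $m_i$. Let $\chi=(\bigotimes_i\Lambda_i)(\rho^{(0)})$ and $\Omega=\rho_R\ox\pi_C$. It suffices to show that $\mathbb E\,b(\chi,\Omega)^2\le3\cdot4^Nw$. As in~\cite{CW,CGB}, expand
\[
\chi-\Omega=\sum_{S\ne\emptyset}\Theta_S(\rho^{(0)}),\qquad
\Theta_S=\bigotimes_{i\in S}(\Lambda_i-\mc E_{C_i})\ox\bigotimes_{i\notin S}\mc E_{C_i}.
\]

For each realization there is an orthonormal basis whose outcome distributions $f$ and $g$, in the states $\chi$ and $\Omega$, have fidelity $F(\chi,\Omega)$~\cite{FC}. Let $H$ be diagonal in this basis, with entries $(f_y-g_y)/(f_y+g_y)$. Then $\|H\|\le1$. Both $b(\chi,\Omega)^2$ and $\tr\Omega H^2$ are at most
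\[
\sum_y\frac{(f_y-g_y)^2}{f_y+g_y}=\tr H(\chi-\Omega).
\]
Let $T$ be the expectation of this quantity.

Equip the Hermitian operators with the inner product $\langle Z,Z'\rangle=\operatorname{Re}\tr\Omega ZZ'$. Pauli conjugations on $C$ are orthogonal involutions for this inner product and for the trace inner product. Hence $\Theta_S$ is self-adjoint for both. Moreover, $(\Lambda_i-\mc E_{C_i})(Z)$ is a centered average of $m_i$ independent vectors with the same length as $Z$. Conditioning on one sender at a time gives
\[
\mathbb E\langle\Theta_S(Z),\Theta_S(Z)\rangle\le\langle Z,Z\rangle/m(S)
\]
for every deterministic $Z$.

The deterministic operator $H_S=\mathbb E\,\Theta_S(H)$ acts only on $RC_S$ and has $\|H_S\|\le2^N$. We have $T=\sum_{S\ne\emptyset}\tr H_S\rho^{(0)}$. Applying Cauchy--Schwarz to $\langle H_S,H_S\rangle=\mathbb E\langle\Theta_S(H_S),H\rangle$ yields $\langle H_S,H_S\rangle\le T/m(S)$.

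Fix $S$. Let $u_x$ be the eigenvalues of $H_S$ on $RC_S$. Let $p_x$ and $q_x$ be the diagonal entries, in its eigenbasis, of $\rho^{(0)}_{RC_S}$ and $m(S)\rho_R\ox\pi_{C_S}$. Then $\sum_xq_xu_x^2\le T$, and $\sum_xp_x^{1+s_S}q_x^{-s_S}\le w$ by data processing. Since $s_S\le1$,
\[
\sum_xp_xu_x\le2^N\sum_{p_x>q_x}p_x+\Big(T\sum_{p_x\le q_x}\frac{p_x^2}{q_x}\Big)^{1/2}
\le2^Nw+\sqrt{Tw}.
\]
Summing over $S$ gives $T\le4^Nw+\sqrt{4^NwT}$, which implies $T\le3\cdot4^Nw$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oneway}]
Lemma~\ref{lem:oneway} and \eqref{eq:Qn} give $E^0\ge E_l$, and Theorem~\ref{thm:main} gives $E^0\le E_u$. By Proposition~\ref{prop:exp}, the function $s(r_S-\frac12I_{1+s}(S))$ is concave. If $r_S\le R_{\rm critical}(S)$, it is nonincreasing for $s\ge1$, so its suprema over $[0,1]$ and $[0,\infty)$ agree. If this $S$ attains the minimum in $E_l$, then $E_u\le E_l$.
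\end{proof}

\section{Proof of the relations between quantum tasks}\label{sec:rel}

\subsection{Proof of the separation between decoupling with and without feedback}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
The operator $|A|^2\rho_R\ox\pi_A-\rho_{RA}$ is the sum of the nontrivial Weyl conjugates of $\rho_{RA}$, so it is positive definite. Hence $I_\infty(\{1\})<2\log|A|$. On the stated interval, $E^1(r)=\infty$ by Theorem~\ref{thm:main}.

By linear independence, there is a linear map $\mc K$ with $\mc K(\rho_R^{aa'})=\ket a\!\bra{a'}/|A|$. Acting on $R$, it sends $\rho_{RA}$ to the maximally entangled state $\Phi$ and $\rho_R$ to $\pi$. Let $\kappa$ be its diamond norm.

Take a protocol without feedback, with cost at most $nr$, error $\epsilon$ and optimal target $\rho_R^{\ox n}\ox\omega$. The sender's final registers are the output of a channel $\mc T$ on $A^n$, and $\mc T$ commutes with $\mc K^{\ox n}$. Therefore
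\[
\tfrac12\big\|\mc T(\Phi^{\ox n})-\pi^{\ox n}\ox\omega\big\|_1\le\kappa^n\epsilon .
\]
Now apply Lemma~\ref{lem:reverse} to the same protocol run on $\Phi^{\ox n}$. It gives a state $\tilde\rho\le4^{nr}\pi^{\ox n}\ox\sigma$ with
\[
F(\mc T(\Phi^{\ox n}),\pi^{\ox n}\ox\omega)^2\le\tr\Phi^{\ox n}\tilde\rho\le4^{nr}|A|^{-2n}.
\]
The trace distance is at least $1-F$. Thus $\epsilon\ge\kappa^{-n}(1-2^{nr}|A|^{-n})$, and $E^0(r)\le\log\kappa$ for all $r<\log|A|$.
\end{proof}

\subsection{Proof of the relation between decoupling and quantum state merging}

\begin{proof}[Proof of Theorem~\ref{thm:merg}]
\emph{Achievability.} Run the protocol of Section~\ref{sub:oneshot} with $\sigma_i=\pi_{A_i}$ and with $\epsilon=\max_Sh(\rho_{RA_S}\|4^{k_S}\rho_R\ox\pi_{A_S})$. Replace Step 1 by an isometric embedding of $A_i$ into $\ell_i=\lceil\log|A_i|\rceil+1$ qubits. The image of $\pi_{A_i}$ is at most $4\pi_{C_i}$, so the analysis applies with $\eta=0$. The senders need not return the classical bit.

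Let $\kappa_i\le k_i+c$ be the total cost of the uses of Lemma~\ref{lem:ru} by sender $i$. They consume $2\kappa_i$ ebits as catalysts, and teleporting the discarded registers consumes another $\kappa_i$. In the product state in \eqref{eq:final}, sender $i$ holds a maximally mixed state of dimension $M_i'=2^{\ell_i+\kappa_i}$. Hence the target of merging purifies $\Omega'=\rho_R\ox\pi_C\ox\omega'$.

Write $\bar\chi=\sum_j\proj j\ox\chi^j$. Given $j$, Bob holds a purification of $\chi^j$. By Uhlmann's theorem he can bring it to overlap $F_j=F(\chi^j,\Omega')$ with the target. The squared fidelity of the merging protocol is then at least
\begin{equation}\label{eq:branch}
F_0^2+F_1^2\ge\tfrac12(F_0+F_1)^2=F(\bar\chi,\pi_J\ox\Omega')^2 .
\end{equation}
So the error is at most $4\sqrt{18^N\epsilon}$. The entanglement cost of sender $i$ is $2\kappa_i-\ell_i\le2(k_i+c)-\log|A_i|$.

If $e_i\le-\log|A_i|$ for some $i$, the right side of \eqref{eq:merg} is zero and there is nothing to achieve. Otherwise apply the protocol to $\rho^{\ox n}$ with $k_i=\frac n2(e_i+\log|A_i|)-c$, which is nonnegative for large $n$. The costs are at most $ne_i$, and
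\[
4^{k_S}\pi_{A_S^n}=2^{ne_S-O(\log n)}\1 .
\]
Eq.~\eqref{eq:hQ} now gives the inequality ``$\ge$'' in \eqref{eq:merg}. If $e_S>-H^\downarrow_\infty(A_S|R)$ for all nonempty $S$, then $\epsilon=0$ for large $n$, because $\rho_{RA_S}\le2^{-H_\infty^\downarrow(A_S|R)}\rho_R\ox\1$~\cite{MDSFT}.

\emph{Converse.} Fix a nonempty $S$ and a protocol with error $\epsilon<1$. Treat the senders in $S$ as one party, and everybody else as a second party. Put $M=\prod_{i\in S}M_i$ and $M'=\prod_{i\in S}M_i'$. We obtain a bipartite LOCC channel, with product Kraus operators $V_x\ox W_x$. It maps the vector $\psi$ of $\rho_{RAB}\ox\Phi_M$ to a state of fidelity $F\ge\sqrt{1-\epsilon^2}$ with the target vector $\psi'$ of $\rho_{RAB}\ox\Phi_{M'}$.

Let $f_x=\langle\psi',(V_x\ox W_x)\psi\rangle$, so that $\sum_x|f_x|^2=F^2$, and set
\[
\zeta=F^{-1}\sum_xf_x\,(V_x\ox W_x)^*\psi' .
\]
This is the adjoint of a Stinespring isometry applied to a unit vector, so $\|\zeta\|\le1$. Also $\langle\zeta,\psi\rangle=F$. Hence $\|\psi-\zeta\|^2\le2-2F\le2\epsilon^2$.

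Consider the cut with $R$ and the first party on one side. All nonzero Schmidt coefficients of $\rho_R^{-1/2}\psi'$ equal $M'^{-1/2}$. For unit vectors $u$ and $v$ on the two sides of the input,
\[
\big|\langle u\ox v,\rho_R^{-1/2}\zeta\rangle\big|
\le M'^{-1/2}\sum_x\frac{|f_x|}F\,\|V_xu\|\,\|W_xv\|\le M'^{-1/2},
\]
since $\sum_x\|V_xu\|^2\|W_xv\|^2=1$. So the marginal of $\zeta$ on the first side is at most $\rho_R\ox\1/M'$. Tracing out the first party's half of $\Phi_M$ gives $\zeta_{RA_S}\le\frac M{M'}\rho_R\ox\1$. By Lemma~\ref{lem:basic}(i),
\[
h\Big(\rho_{RA_S}\Big\|\frac{2M}{M'}\rho_R\ox\1\Big)\le4\epsilon^2 .
\]
This is also true for $\epsilon=1$. For $n$ copies we have $M/M'\le2^{ne_S}$. If $e_S<-H_\infty^\downarrow(A_S|R)$, apply the last statement of Proposition~\ref{prop:exp} with $a=e_S+\log|A_S|$. It bounds $E^{\rm merg}(\mathbf e)$ by the term of \eqref{eq:merg} belonging to $S$. If $e_S>-H_\infty^\downarrow(A_S|R)$, that term is infinite.
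\end{proof}

Finally, consider one sender with free entanglement, and count the qubits she sends. Eqs.~\eqref{eq:final} and~\eqref{eq:branch} turn the decoupling protocol into a merging protocol with the same cost, feedback and error bound. Conversely, dilate any merging protocol. By Uhlmann's theorem, its final pure state is as close to some $\rho_{RAB}\ox\varphi$ as its output is to $\rho_{RAB}$. It is therefore a decoupling protocol with no larger error. So Theorem~\ref{thm:main} applies to this task as well.

\section{Discussion}\label{sec:dis}

For any fixed number of senders and all regular rates, one bit of feedback gives the same reliability as unlimited quantum feedback. The common value is determined by the worst set of senders through its sandwiched R\'enyi informations.

The proof of Proposition~\ref{prop:sep} explains why one bit can matter so much. Without feedback, exact decoupling is a linear condition on the correlation, so a weak correlation is as costly to erase as a strong one of the same shape. With feedback, a weak correlation can be split in two while keeping positivity, and each part is cheap to erase.

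Several questions remain open.
\begin{enumerate}
\item The function $E^0$ is not determined here above the critical rate, even for one sender.
\item We have not determined the exponents on the excluded hyperplanes, where the overhead $c$ can matter, or when a sender has rate zero.
\item Our decoupling task requires the senders to end up mutually independent. Distributed merging with a qubit cost allows their leftover registers to stay correlated, and Lemma~\ref{lem:reverse} does not cover it for $N\ge2$. Theorem~\ref{thm:merg} has no such restriction.
\item Corollary~\ref{cor:smooth} treats additive thresholds. Does a version with error linear in $\delta$ hold for arbitrary thresholds?
\end{enumerate}

\appendix
\section{Additivity of $I_\alpha(S)$}

Additivity is due to Hayashi and Tomamichel~\cite{HT} for one sender, and multipartite versions appear in~\cite{CGB}. We include a proof of the form used above.

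\begin{lemma}\label{lem:add}
Let $\alpha>1$. The infimum defining $I_\alpha(S)$ is attained at full-rank states $\sigma_i$, and the states $\sigma_i^{\ox n}$ are optimal for $\rho^{\ox n}$.
\end{lemma}

\begin{proof}
Write $\rho=\rho_{RA_S}$, $\beta=1-1/\alpha$, $T_i=\sigma_i^{-\beta}$ and $T=\rho_R^{-\beta}\ox\bigotimes_{i\in S}T_i$. We minimize $f=\tr(\rho^{1/2}T\rho^{1/2})^\alpha$.

By Ando's theorem~\cite{Ando}, the map $(\sigma_i)\mapsto\bigotimes_i\sigma_i^{-\beta}$ is jointly operator convex on positive definite tuples for $0\le\beta\le1$. Since $Z\mapsto\tr Z^\alpha$ is convex and monotone, $f$ is jointly convex in $(\sigma_i)$. It is also differentiable. By data processing, $f\ge Q_\alpha(\rho_{A_i}\|\sigma_i)$, which diverges as $\sigma_i$ becomes singular. So a minimizer exists, and a tuple of full-rank states is a minimizer exactly when it is stationary.

In the variables $T_i$, the constraints read $\tr T_i^{-1/\beta}=1$. Put $W=\rho^{1/2}(\rho^{1/2}T\rho^{1/2})^{\alpha-1}\rho^{1/2}$. Stationarity means that for every $i\in S$,
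\[
\tr_{RA_{S\setminus\{i\}}}\Big[W\Big(\rho_R^{-\beta}\ox\1_{A_i}\ox\bigotimes_{j\in S\setminus\{i\}}T_j\Big)\Big]\ \propto\ \sigma_i^{1+\beta}.
\]
When $\rho$ and all $\sigma_j$ are replaced by their $n$-th tensor powers, so are both sides. The tensor powers are therefore stationary, and hence optimal.
\end{proof}

\end{document}
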